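# Follow One Random Query: A Short Convergence Proof for Restricted SAM in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Restricted SAM (FedRSAM) combines perturbed local steps, client sampling and server momentum. Wen et al. [2026] prove its main convergence theorem through seven lemmas. We give a one-page proof that uses no auxiliary lemma. We pick one gradient query of the run at random and split it into a heterogeneity-corrected gradient and centered noise. Completing one square then yields a term that cancels the effects of client drift, momentum and the server step together. The resulting bound implies the original one term by term, allows a ten times larger stepsize, and lowers the constant $250/(1-\beta)^2$ to $4/(1-\beta)^2$.

## 1 Introduction

In federated learning (FL), sampled clients take several stochastic gradient steps on their own data, and a server averages the results [McMahan et al., 2017]. Sharpness-aware methods evaluate each gradient at a perturbed point [Foret et al., 2021, Qu et al., 2022]. FedRSAM [Wen et al., 2026] confines the perturbation to a cone and adds momentum at the server. Its main convergence theorem (their Theorem 3, summarized as their Theorem 2) gives an explicit non-convex bound and an $O(R^{-1/2})$ rate over $R$ rounds.

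However, the proof is long. It solves a recursion for the client drift and derives a second-moment identity for sampling. It then carries these through estimates of the bias, the aggregated update and the momentum. The unknown gradient norm reappears in these estimates and must be collected at the end.

We avoid this by never solving for the drift. Every error is compared with one mean square, which the descent inequality also supplies with the opposite sign. Our contributions are as follows:

- We prove the theorem using only smoothness, orthogonality of martingale differences, and the triangle and Jensen inequalities. The complete proof is in Appendix A.
- We recover both explicit bounds of Wen et al. and their rate, with smaller constants and slightly weaker assumptions.
- Under per-sample smoothness, the same proof covers reuse of one mini-batch for the perturbation and the update, a case their theorem leaves open.

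## 2 Related Work

**Client Drift in Federated Learning.** The usual analysis proves a separate drift lemma by recursion over local steps [Karimireddy et al., 2020, Yang et al., 2021]. Wang et al. [2020a] and Horváth et al. [2022] avoid the recursion, but still solve for the drift before using it. The recent analysis of Wang et al. [2026], for a more general noise model without momentum, also has separate drift and sampling lemmas. Keeping the negative square produced by polarization is a standard device. The closest form to ours is in Fradin et al. [2025, Lemma C.1], who keep one square per query when all clients share an objective.

**Momentum and Perturbed Iterates.** Momentum with local steps is analyzed by Yu et al. [2019], Wang et al. [2020b] and Sun et al. [2024]. Like Wen et al., we use the classical auxiliary sequence for the heavy-ball method [Ghadimi et al., 2015, Yan et al., 2018], in the spirit of perturbed iterate analysis [Mania et al., 2017]. Evaluating at a random iterate follows Ghadimi and Lan [2013]. Our corrected gradient is the direction behind SVRG [Johnson and Zhang, 2013] and SCAFFOLD [Karimireddy et al., 2020].

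In contrast to those two algorithms, we use the corrected gradient only in the analysis. Our contribution is to polarize against it at a single query, so that one square handles heterogeneous drift, sampling and momentum together.

## 3 Revisiting FedRSAM

**FL Problem Setup.** The objective is $F=\frac1N\sum_{i=1}^N F_i$ on $\mathbb R^d$, with $F^\star=\inf F>-\infty$. Fix a starting point $w^0$, a stepsize $\eta_l>0$, a number of local steps $K\ge1$, a radius $\rho\ge0$ and a momentum coefficient $\beta\in[0,1)$. Write

$$q=1-\beta,\qquad a=K\eta_l,\qquad h=La,\qquad D=F(w^0)-F^\star,$$

where $L$ is the smoothness constant below.

**Restricted SAM with Server Momentum.** In round $t$, every client has a potential trajectory starting at $w^t_{i,0}=w^t$:

$$\widetilde w^t_{i,k}=w^t_{i,k}+\delta^t_{i,k},\qquad w^t_{i,k+1}=w^t_{i,k}-\eta_l g^t_{i,k},\qquad 0\le k<K. \tag{1}$$

Here $g^t_{i,k}=\nabla F_i(\widetilde w^t_{i,k};\xi^t_{i,k})$ is a stochastic gradient and $\|\delta^t_{i,k}\|\le\rho$. As in the original theorem, the shape of the cone plays no role, so the FedSAM warm-up round is included as round $0$. The server samples a set $S_t$ of $S$ clients. Starting from $m_0=0$, it computes

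$$\bar g^t=\frac1{SK}\sum_{i\in S_t}\sum_{k=0}^{K-1}g^t_{i,k},\qquad m_{t+1}=\beta m_t-a\bar g^t,\qquad w^{t+1}=w^t+m_{t+1}. \tag{2}$$

Let $\mathcal F_t$ be the history before round $t$.

**Assumption 1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Heterogeneity).** For all $w$, $\frac1N\sum_i\|\nabla F_i(w)-\nabla F(w)\|^2\le\sigma_g^2$.

**Assumption 3 (Sequential oracle).** The pairs $(i,k)$ of round $t$ are ordered consistently with each client's steps. Along this order there are increasing $\sigma$-fields $\mathcal F_{t,i,k}\supseteq\mathcal F_t$ that determine $w^t_{i,k}$, $\delta^t_{i,k}$ and all earlier oracle outputs. The error $\zeta^t_{i,k}=g^t_{i,k}-\nabla F_i(\widetilde w^t_{i,k})$ satisfies

$$\mathbb E[\zeta^t_{i,k}\mid\mathcal F_{t,i,k}]=0,\qquad \mathbb E[\|\zeta^t_{i,k}\|^2\mid\mathcal F_{t,i,k}]\le\sigma_l^2.$$

**Assumption 4 (Sampling).** Given $\mathcal F_t$, the set $S_t$ contains each client with probability $S/N$. It is also conditionally independent of the round's potential trajectories, including their perturbations and oracle outputs.

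The hypotheses of Wen et al. imply these. They additionally take $K\ge2$, sample uniformly without replacement, and bound the heterogeneity of each client separately.

**The Original Guarantee.** Put

$$B=\sigma_l^2+6L^2\rho^2+3\sigma_g^2,\qquad Q_0=\frac{2\sigma_l^2}{SK}+240h^2B+12L^2\rho^2+6\sigma_g^2,\qquad \chi=\frac h{2q}+\frac{3\beta^2h^2}{2q^4}.$$

For $\eta_l\le q^2/(60KL)$ and $R\ge1$, Theorem 3 of Wen et al. bounds $\frac1R\sum_{t<R}\mathbb E\|\nabla F(w^t)\|^2$ by

$$\frac{4qD}{aR}+12L^2\rho^2+240h^2B+4\chi Q_0, \tag{3}$$

and in turn by

$$\frac{250}{q^2}\left[\frac D{aR}+\frac{h\sigma_l^2}{SK}+h\sigma_g^2+h^2B+L^2\rho^2\right]. \tag{4}$$

These are their Eqs. (57) and (58). Their Theorem 1 and Proposition 1 are separate short calculations for quadratic losses, which we do not revisit.

## 4 Proposed Proof: One Random Query

### 4.1 Method

**Random Query.** The sampled clients make $RSK$ gradient queries in $R$ rounds. Given the run, choose one of them, $(r,i,k)$, uniformly at random. From now on $\mathbb E$ includes this choice. Write $g=g^r_{i,k}$, $\zeta=\zeta^r_{i,k}$ and $G=\nabla F(w^r)$. The quantity to be bounded is then $\mathbb E\|G\|^2$.

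A bar denotes the average over the $SK$ queries of round $r$, so $\bar g=\bar g^r$. Jensen's inequality gives $\mathbb E\|\bar X\|^2\le\mathbb E\|X\|^2$ for any vector $X$ attached to the query.

**Corrected Gradient.** We count the client's heterogeneity as noise. With $v=\nabla F_i(w^r)-G$, split

$$g=p+n,\qquad p=\nabla F_i(\widetilde w^r_{i,k})-v,\qquad n=v+\zeta. \tag{5}$$

For any vector $b$, expanding the squares gives

$$\|G\|^2+\tfrac12\|p\|^2=2\langle G+b,p\rangle+\|p-G\|^2+2\|b\|^2-\tfrac12\|p+2b\|^2. \tag{6}$$

We will take $b$ to be the change in gradient caused by momentum. Descent controls the inner product. Apart from noise and radius terms, the remaining errors are small multiples of $\mathbb E\|p\|^2$, which cancel against the left side.

Both choices matter. The square of a round average does not directly control drift, because client directions can cancel in the average. An uncorrected local gradient in place of $p$ would cost $\sigma_g^2$ with no small factor.

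### 4.2 Theoretical Guarantee

Define

$$\sigma^2=\sigma_g^2+\sigma_l^2,\qquad \bar\sigma^2=\sigma_g^2+\frac{\sigma_l^2}{SK},\qquad \lambda=\frac hq+\frac{2\beta^2h^2}{q^4}. \tag{7}$$

**Theorem 1 (Convergence with server momentum).** *Let Assumptions 1–4 hold and $0<\eta_l\le q^2/(6KL)$. For every $R\ge1$,*

$$\frac1R\sum_{t=0}^{R-1}\mathbb E\|\nabla F(w^t)\|^2\le\frac{2qD}{aR}+2L^2\rho^2+4h^2\sigma^2+2\lambda\bar\sigma^2. \tag{8}$$

The original theorem follows by comparing terms.

**Corollary 1 (The guarantee of Wen et al.).** *Under the same conditions, the bounds (3) and (4) hold, the latter with $4$ in place of $250$. Taking $\eta_l=cq^2/(LK\sqrt R)$ with $0<c\le1/6$ and $\rho=c_\rho/\sqrt R$ gives the rate $O(R^{-1/2})$.*

Both proofs are in Appendix A.

## 5 Comparison of Proofs

Table 1 shows what happens to each part of the original argument. We know of no earlier analysis of this setting that dispenses with a separately solved drift bound.

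*Table 1: The original proof and its replacement.*

| Wen et al. [2026] | This paper |
|---|---|
| Lemma 1: drift recursion and its solution | Triangle inequality (11), never solved |
| Lemma 2: sampling identity | Not needed |
| Lemmas 3–4: averaged gradient shift | Not needed, since (6) uses the shift at one query |
| Lemma 5: aggregated update | Orthogonality (10) and $\bar g=\bar p+\bar n$ |
| Lemma 6: auxiliary sequence and momentum energy | Same sequence, triangle inequality (12) |
| Lemma 7 and collection of gradient terms | Descent (13) and one cancellation |

**Limitations.** Like the original theorem, (8) has no factor $1/S$ on $\sigma_g^2$, and its rate is not uniform as $\beta\to1$. Analyses that use pairwise sampling probabilities do obtain that factor [Yang et al., 2021, Sun et al., 2024]. The bound also does not distinguish the cone from the full SAM ball.

## 6 Conclusion

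The convergence theorem for FedRSAM follows from one completed square at a random gradient query. Counting heterogeneity as noise lets a single mean square cancel the drift, momentum and server-step errors. This removes the intermediate lemmas and improves the constants.

## A Convergence Analysis

We use the random query and the split $g=p+n$ from (5). The gradients $\nabla F_i$ grow at most linearly, the perturbations are bounded, and the oracle errors have finite variance. By induction over the steps, every vector below is therefore square integrable. The stepsize condition reads $h\le q^2/6$, so

$$\lambda=\frac h{q^2}\Big(q+\beta^2\,\frac{2h}{q^2}\Big)\le\frac h{q^2}(q+\beta)=\frac h{q^2}\le\frac16. \tag{9}$$

**Proof of Theorem 1.**

*Noise.* Condition on $r=t$ and $\mathcal F_t$. The client $i$ is then uniform on $\{1,\dots,N\}$, so $v$ is centered with mean square at most $\sigma_g^2$. The errors $\zeta^t_{j,\ell}$ are martingale differences, so they are centered and pairwise orthogonal, with mean squares at most $\sigma_l^2$. By Assumption 4, this remains true after also conditioning on $(S_t,i,k)$, which fixes $v$ and $\bar v$. Hence $n=v+\zeta$ is centered given $r=t$ and $\mathcal F_t$, and

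$$\mathbb E\|n\|^2=\mathbb E\|v\|^2+\mathbb E\|\zeta\|^2\le\sigma^2,\qquad \mathbb E\|\bar n\|^2=\mathbb E\|\bar v\|^2+\mathbb E\|\bar\zeta\|^2\le\bar\sigma^2. \tag{10}$$

*Two triangle inequalities.* Since $p-G=\nabla F_i(\widetilde w^r_{i,k})-\nabla F_i(w^r)$, smoothness and (1) give $\|p-G\|\le L\rho+\frac hK\sum_{j<K}\|g^r_{i,j}\|$. The step $k$ is uniform, so squaring and applying Jensen's inequality yields

$$\mathbb E\|p-G\|^2\le2L^2\rho^2+2h^2\,\mathbb E\|g\|^2. \tag{11}$$

Let $y^t=w^t+\frac\beta q m_t$ and $b=\nabla F(y^r)-G$. Smoothness and (2) give $\|b\|\le\frac{\beta h}q\sum_{j\ge0}\beta^j\|\bar g^{\,r-1-j}\|$, where $\bar g^t=0$ for $t<0$. The round $r$ is uniform, so each $\bar g^{\,r-1-j}$ has mean square at most $\mathbb E\|\bar g\|^2$. The triangle inequality for the root mean square and $\sum_j\beta^j=1/q$ yield

$$\mathbb E\|b\|^2\le\frac{\beta^2h^2}{q^4}\,\mathbb E\|\bar g\|^2. \tag{12}$$

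*Descent.* We have $y^0=w^0$ and $y^{t+1}-y^t=(m_{t+1}-\beta m_t)/q=-\frac aq\bar g^t$. Since $F$ is $L$-smooth,

$$F(y^{t+1})\le F(y^t)-\frac aq\langle\nabla F(y^t),\bar g^t\rangle+\frac{ah}{2q^2}\|\bar g^t\|^2.$$

Sum over $t<R$, use $F(y^R)\ge F^\star$, multiply by $2q/(aR)$ and take expectations:

$$2\,\mathbb E\langle G+b,p\rangle=2\,\mathbb E\langle\nabla F(y^r),\bar g\rangle\le\frac{2qD}{aR}+\frac hq\,\mathbb E\|\bar g\|^2. \tag{13}$$

The equality holds because $G+b=\nabla F(y^r)$ is determined before round $r$, the noise $n=g-p$ is centered, and $g$ averages to $\bar g$ within the round.

*Cancellation.* Combining these estimates,

$$\begin{aligned}
\mathbb E\|G\|^2+\tfrac12\mathbb E\|p\|^2
&\le2\,\mathbb E\langle G+b,p\rangle+\mathbb E\|p-G\|^2+2\,\mathbb E\|b\|^2 &&\text{(a)}\\
&\le\frac{2qD}{aR}+2L^2\rho^2+2h^2\,\mathbb E\|g\|^2+\lambda\,\mathbb E\|\bar g\|^2 &&\text{(b)}\\
&\le\frac{2qD}{aR}+2L^2\rho^2+4h^2\sigma^2+2\lambda\bar\sigma^2+(4h^2+2\lambda)\,\mathbb E\|p\|^2. &&\text{(c)}
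\end{aligned}$$

Here (a) follows from (6), and (b) substitutes (11)–(13). Step (c) applies $\|x+z\|^2\le2\|x\|^2+2\|z\|^2$ to $g=p+n$ and $\bar g=\bar p+\bar n$, followed by (10) and $\mathbb E\|\bar p\|^2\le\mathbb E\|p\|^2$.

By (9), $4h^2+2\lambda\le\frac19+\frac13<\frac12$. The terms in $\mathbb E\|p\|^2$ can therefore be dropped from both sides, which leaves (8). ∎

**Proof of Corollary 1.** Since $\sigma^2\le B$, $\bar\sigma^2\le Q_0$ and $\lambda\le2\chi$, each term of (8) is at most the corresponding term of (3). By (9),

$$2\lambda\bar\sigma^2\le\frac2{q^2}\Big(h\sigma_g^2+\frac{h\sigma_l^2}{SK}\Big),$$

and since $q\le1$, this gives (4) with constant $4$. For the stated $\eta_l$ and $\rho$, the right side of (8) is at most

$$\frac1{\sqrt R}\Big(\frac{2LD}{cq}+2c\bar\sigma^2\Big)+\frac{2L^2c_\rho^2+4c^2\sigma^2}{R}=O(R^{-1/2}).\qquad∎$$

**Remark.** In the original range $h\le q^2/60$, the expression (3) is itself at most (4), as Wen et al. state. This follows by expanding $Q_0$ and using $\chi\le0.6\,h/q^2\le0.01$.

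## B Reusing the Mini-Batch

The implementation of FedRSAM may build $\delta^t_{i,k}$ from the same sample $\xi^t_{i,k}$ that it uses for the update. Assumption 3 can then fail. Following the treatment of centralized SAM by Andriushchenko and Flammarion [2022], suppose that every sample loss $F_i(\cdot\,;\xi)$ is $L$-smooth. In place of Assumption 3, suppose that the unperturbed errors

$$\zeta^t_{i,k}=\nabla F_i(w^t_{i,k};\xi^t_{i,k})-\nabla F_i(w^t_{i,k})$$

are martingale differences given $\mathcal F_t$, with conditional mean squares at most $\sigma_l^2$. Assumption 4 is understood to include the samples.

Set $n=v+\zeta$ and $p=g-n$. Then

$$p-G=\big[\nabla F_i(\widetilde w^r_{i,k};\xi^r_{i,k})-\nabla F_i(w^r_{i,k};\xi^r_{i,k})\big]+\big[\nabla F_i(w^r_{i,k})-\nabla F_i(w^r)\big].$$

Its norm is at most $L\rho+L\|w^r_{i,k}-w^r\|$, so square integrability and (11) still hold. No other step uses the form of $p$. Theorem 1 and Corollary 1 therefore hold in this setting with the same constants.
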